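# An elementary proof of finite element error estimates for nonsingular solutions of Navier–Stokes optimality systems with distributed and Neumann controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the finite element error estimate of Gunzburger, Hou, and Svobodny for distributed and Neumann control of the stationary Navier–Stokes equations. The hypotheses are theirs: a branch of nonsingular solutions of the optimality system over a compact interval of Reynolds numbers, and conforming inf-sup stable spaces with the usual approximation properties. The discrete solution is found by minimizing the residual over a finite-dimensional ball. One inequality then gives its existence, local uniqueness, and quasi-optimality. No fixed point theorem, implicit function theorem, or approximation theory for the Stokes problem is used. On $C^{1,1}$ domains with smoother data, the $L^2$ estimate follows by duality.

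## 1. Introduction

The control problem considered here is to find a velocity $u$, a pressure $p$, a boundary control $g_b$, and a distributed control $g_d$ that minimize

$$
\mathcal J=\frac14\sum_{j=1}^d\int_\Omega (u_j-u_{0j})^4+\frac12\int_\Gamma|g_b|^2+\frac12\int_\Omega|g_d|^2 \tag{1.1}
$$

subject to

$$
-\nu\operatorname{div}(\nabla u+\nabla u^T)+u\cdot\nabla u+\nabla p=f+g_d,\qquad \operatorname{div}u=0\quad\text{in }\Omega \tag{1.2}
$$

and

$$
-p\mathbf n+\nu(\nabla u+\nabla u^T)\mathbf n+\nu\alpha u=t+g_b\quad\text{on }\Gamma. \tag{1.3}
$$

Here $\Omega\subset\mathbb R^d$, $d=2$ or $3$, is a bounded Lipschitz domain with boundary $\Gamma$, and $\nu>0$ is the viscosity. The data are $f\in\mathbf L^2(\Omega)$, $t\in\mathbf L^2(\Gamma)$, $u_0\in\mathbf L^4(\Omega)$, and a positive $\alpha\in L^\infty(\Gamma)$.

Gunzburger, Hou, and Svobodny [6] derived an optimality system for this problem. Their main result, [6, Theorem 4.3], states that along a branch of nonsingular solutions the finite element equations have a locally unique branch of solutions, which converges at the optimal rate. Our purpose is to prove this theorem, in full, by simpler means.

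The proof in [6] introduces the continuous and discrete Stokes solution operators. It uses the finite element theory of the Stokes problem to obtain convergence in operator norm on an auxiliary space, and then quotes the theorem of Brezzi, Rappaz, and Raviart [4, 5], which rests on a contraction argument. Related abstract theories are found in [7, 8, 10]. Berry, Ley, and Silva [2] have recently reproved the abstract theorem by means of metric regularity.

Our proof needs none of this apparatus. Three choices of test function give a stability inequality for the discrete nonlinear equations. That inequality shows that a minimizer of the residual over a ball already satisfies the error estimate. The minimizer is therefore an interior point, and so its residual vanishes.

The devices we combine are classical.

- Deducing convergence from a local stability inequality goes back to Stetter [14] and Keller [7].
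- The compactness argument is a nonlinear saddle point version of a familiar one for forms satisfying a Gårding inequality; compare [11] and the essentially coercive forms of [1].
- Finding a zero by minimizing a squared residual is the device in a textbook proof of the inverse function theorem [13, Theorem 2-11]. Böhmer and Schaback [3] obtain error bounds for nonlinear discretizations posed as optimization problems.

The paper is arranged as follows. In §§2 and 3 we briefly derive the optimality system, for completeness. The main theorem is proved in §4, which takes from those sections only the equations (3.1)–(3.2). The $L^2$ estimate and the estimates for the controls follow it. Two variations are treated in §5.

We write $\|\cdot\|_s$ and $\|\cdot\|_{s,\Gamma}$ for the norms of $H^s(\Omega)$ and $H^s(\Gamma)$, and $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$ for the $L^2$ inner products. Boldface marks spaces of vector fields. Expressions such as $v^3$ and $v^2w$ are taken componentwise. Let

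$$
a(u,v)=\frac12\int_\Omega(\nabla u+\nabla u^T):(\nabla v+\nabla v^T)+(\alpha u,v)_\Gamma,
$$

$$
b(v,q)=-\int_\Omega q\operatorname{div}v,\qquad c(u,v,w)=\int_\Omega (u\cdot\nabla v)\cdot w .
$$

Note that $a$ includes the boundary term. The imbedding $\mathbf H^1(\Omega)\subset\mathbf L^4(\Omega)$ and the trace map $\mathbf H^1(\Omega)\to\mathbf L^2(\Gamma)$ are compact. The inequalities of Korn and Hölder give, for some $\kappa>0$ and all fields in $\mathbf H^1(\Omega)$,

$$
a(v,v)\ge\kappa\|v\|_1^2 \tag{1.4}
$$

and

$$
|c(u,v,w)|\le C\|u\|_{L^4}\|v\|_1\|w\|_{L^4}. \tag{1.5}
$$

Outside the proof of the main theorem we also use the standard inequality (see [5])

$$
\|q\|_0\le C\sup_{\|v\|_1=1}b(v,q)\qquad\forall q\in L^2(\Omega). \tag{1.6}
$$

## 2. The control problem and the existence of a minimizer

Let $Y=\mathbf H^1(\Omega)\times L^2(\Omega)$ and $W=Y\times\mathbf L^2(\Gamma)\times\mathbf L^2(\Omega)$. For $U=(u,p,g_b,g_d)\in W$, define $M(U)\in Y$ by

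$$
(M(U),(v,q))_Y=\nu a(u,v)+c(u,u,v)+b(v,p)+b(u,q)-(f+g_d,v)-(t+g_b,v)_\Gamma .
$$

The weak form of (1.2)–(1.3) is $M(U)=0$. The map $M$ is weakly sequentially continuous. Indeed, if $u_n\rightharpoonup u$ in $\mathbf H^1(\Omega)$, then by (1.5)

$$
c(u_n,u_n,v)=c(u_n-u,u_n,v)+c(u,u_n,v)\to c(u,u,v).
$$

**Theorem 2.1.** *The functional $\mathcal J$ attains its minimum on the set $\{M=0\}$.*

*Proof.* The set is weakly sequentially closed and contains $(0,0,-t,-f)$. Testing $M(U)=0$ with $(u,-p)$ gives

$$
\nu\kappa\|u\|_1\le C\big(\|u\|_{L^4}^2+\|f+g_d\|_0+\|t+g_b\|_{0,\Gamma}\big).
$$

Together with (1.6), this shows that a minimizing sequence is bounded in $W$. Since $\mathcal J$ is convex and continuous, any weak limit point is a minimizer. ∎

## 3. Lagrange multipliers and the optimality system

The optimality system asks for $(u,p)\in Y$ and $(\xi,\sigma)\in Y$ such that, for all $(v,q),(\omega,\psi)\in Y$,

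$$
\nu a(u,v)+c(u,u,v)+b(v,p)=(f-\xi,v)+(t-\xi,v)_\Gamma,\qquad b(u,q)=0, \tag{3.1}
$$

$$
\nu a(\xi,\omega)+c(\omega,u,\xi)+c(u,\omega,\xi)+b(\omega,\sigma)=((u-u_0)^3,\omega),\qquad b(\xi,\psi)=0. \tag{3.2}
$$

We derive it by the penalty method of Lions [9] with Barbu's localization; see [15] for a recent use of this technique.

**Theorem 3.1.** *If $U=(u,p,g_b,g_d)$ is a local minimizer of $\mathcal J$ on $\{M=0\}$, then there is $(\xi,\sigma)\in Y$ such that $g_d=-\xi$, $g_b=-\xi|_\Gamma$, and (3.1)–(3.2) hold.*

*Proof.* Take a closed ball about $U$ on which $U$ is optimal. By weak lower semicontinuity, the functional

$$
V\mapsto\mathcal J(V)+\tfrac n2\|M(V)\|_Y^2+\|V-U\|_W^2
$$

has a minimizer $U_n$ on this ball, with value at most $\mathcal J(U)$. Thus $M(U_n)\to0$, every weak limit point satisfies the constraint, and $\liminf\mathcal J(U_n)\ge\mathcal J(U)$. It follows that $U_n\to U$, so $U_n$ is a stationary point for large $n$.

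Set $(\xi_n,\sigma_n)=-nM(U_n)$. Varying the controls gives $\xi_n\to-g_d$ in $\mathbf L^2(\Omega)$ and $\xi_n|_\Gamma\to-g_b$ in $\mathbf L^2(\Gamma)$. Varying the state gives, uniformly for $\|(\omega,\psi)\|_Y\le1$,

$$
\nu a(\xi_n,\omega)+b(\omega,\sigma_n)+b(\xi_n,\psi)=((u_n-u_0)^3,\omega)-c(\omega,u_n,\xi_n)-c(u_n,\omega,\xi_n)+o(1). \tag{3.3}
$$

Suppose that $\tau_n=\|(\xi_n,\sigma_n)\|_Y\to\infty$ along a subsequence. Then $\xi_n/\tau_n$ is bounded in $\mathbf H^1$ and tends to zero in $\mathbf L^2$, hence in $\mathbf L^4$. So the right side of (3.3) is $o(\tau_n)$. The choice $(\omega,\psi)=(\xi_n,-\sigma_n)/\tau_n$ gives $\|\xi_n\|_1=o(\tau_n)$, and then (1.6) gives $\|\sigma_n\|_0=o(\tau_n)$, a contradiction.

Hence a subsequence of $(\xi_n,\sigma_n)$ converges weakly to some $(\xi,\sigma)$. The limit of (3.3) is (3.2), and $M(U)=0$ becomes (3.1). ∎

## 4. Approximation by finite elements

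### 4.1. The discrete system

Let $\mathbf V^h\subset\mathbf H^1(\Omega)$ and $S^h\subset L^2(\Omega)$ be finite-dimensional. As in [6], we assume that there are $k\ge1$ and $C,\beta>0$, independent of $h$, such that

$$
\inf_{v^h\in\mathbf V^h}\|v-v^h\|_1\le Ch^m\|v\|_{m+1},\qquad \inf_{q^h\in S^h}\|q-q^h\|_0\le Ch^m\|q\|_m \tag{4.1}
$$

for $1\le m\le k$, $v\in\mathbf H^{m+1}(\Omega)$, and $q\in H^m(\Omega)$, and

$$
\max_{v^h\in\mathbf V^h,\ \|v^h\|_1\le1}b(v^h,q^h)\ge\beta\|q^h\|_0\qquad\forall q^h\in S^h. \tag{4.2}
$$

The discrete optimality system is (3.1)–(3.2) with $\mathbf V^h\times S^h$ in place of $Y$.

Let $X=Y\times Y$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put $X^h=(\mathbf V^h\times S^h)^2$ and $X_m=(\mathbf H^{m+1}(\Omega)\times H^m(\Omega))^2$, and let $\Pi^h$ be the orthogonal projection of $X$ onto $X^h$. By (4.1) and the density of $X_1$ in $X$, we have $\Pi^hy\to y$ for every $y\in X$. Since $\|\Pi^h\|\le1$, the convergence is uniform on compact sets.

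Write $\lambda=1/\nu$. For $x=(u,p,\xi,\sigma)$ and $y=(v,q,\omega,\psi)$, set

$$
B_\lambda(x,y)=\nu a(u,v)+b(v,p)-b(u,q)+\nu a(\xi,\omega)+b(\omega,\sigma)-b(\xi,\psi).
$$

The signs are chosen so that the pressures cancel in $B_\lambda(x,x)$. Define $F(\lambda,x)\in X$ by

$$
\begin{aligned}
\langle F(\lambda,x),y\rangle={}&B_\lambda(x,y)+c(u,u,v)+(\xi-f,v)+(\xi-t,v)_\Gamma\\
&+c(\omega,u,\xi)+c(u,\omega,\xi)-((u-u_0)^3,\omega),
\end{aligned}\tag{4.3}
$$

and put $F^h=\Pi^hF$. The optimality system is $F(\lambda,x)=0$, and the discrete system is $F^h(\lambda,x)=0$ with $x\in X^h$.

The map $F$ is a continuous polynomial in $(\nu,x)$. Its derivative with respect to $x$, in the direction $z=(w,r,\eta,s)$, is given by $\langle F'(\lambda,x)z,y\rangle=B_\lambda(z,y)+K_x(z,y)$, where

$$
\begin{aligned}
K_x(z,y)={}&c(w,u,v)+c(u,w,v)+(\eta,v)+(\eta,v)_\Gamma+c(\omega,w,\xi)+c(\omega,u,\eta)\\
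&+c(w,\omega,\xi)+c(u,\omega,\eta)-3((u-u_0)^2w,\omega).
\end{aligned}\tag{4.4}
$$

No pressure occurs in (4.4), and no term differentiates both $z$ and $y$. Hence (1.5) and Hölder's inequality give, with $C_x$ depending on $x$,

$$
\begin{aligned}
|K_x(z,y)|&\le C_x(\|w\|_1+\|\eta\|_1)\,\|y\|,\\
|K_x(z,z)|&\le C_x(\|w\|_{L^4}+\|\eta\|_{L^4}+\|\eta\|_{0,\Gamma})\,\|z\|.
\end{aligned}\tag{4.5}
$$

Let $\Lambda\subset(0,\infty)$ be a compact interval. A *branch of nonsingular solutions* is a continuous map $\varphi:\Lambda\to X$ such that, for each $\lambda$, $F(\lambda,\varphi(\lambda))=0$ and $F'(\lambda,\varphi(\lambda))$ is an isomorphism of $X$. The latter condition says that the linearized system is uniquely solvable for all data, which is the definition in [6]. Discrete branches are defined in the same way, with $F^h$ and $X^h$.

### 4.2. A stability inequality

**Lemma 4.1.** *Assume (4.1)–(4.2), and let $\varphi$ be a branch of nonsingular solutions on $\Lambda$. There are $\rho,h_1,C_1>0$ such that*

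$$
\|x-\tilde x\|\le C_1\|F^h(\lambda,x)-F^h(\lambda,\tilde x)\| \tag{4.6}
$$

*whenever $h\le h_1$, $\lambda\in\Lambda$, and $x,\tilde x$ belong to*

$$
D^h(\lambda)=\{x\in X^h:\|x-\varphi(\lambda)\|\le\rho\}.
$$

*Proof.* Otherwise the assertion fails for $\rho=h_1=1/n$ and $C_1=n$, for every $n$. Let $h_n$, $\lambda_n$, and $x_n\ne\tilde x_n$ violate it, and put

$$
z_n=(w_n,r_n,\eta_n,s_n)=\frac{x_n-\tilde x_n}{\|x_n-\tilde x_n\|},\qquad A_n=\int_0^1F'\big(\lambda_n,\tilde x_n+\theta(x_n-\tilde x_n)\big)\,d\theta .
$$

Then $\|\Pi^{h_n}A_nz_n\|<1/n$. Along a subsequence, $\lambda_n\to\lambda$ and $z_n\rightharpoonup z$. Both $x_n$ and $\tilde x_n$ tend to $\varphi(\lambda)$, so $A_n\to A=F'(\lambda,\varphi(\lambda))$ in norm. Consequently,

$$
\langle Az_n,y_n\rangle\to0\quad\text{for every bounded sequence }y_n\in X^{h_n}.
$$

We make three choices of $y_n$.

First take $y_n=\Pi^{h_n}y$, with $y\in X$ arbitrary. Since $y_n\to y$ strongly, $\langle Az,y\rangle=0$. As $A$ is injective, $z=0$. By compactness, $w_n$ and $\eta_n$ tend to zero in $\mathbf L^4(\Omega)$ and in $\mathbf L^2(\Gamma)$.

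Next take $y_n=z_n$. By (1.4) and (4.5),

$$
\nu\kappa(\|w_n\|_1^2+\|\eta_n\|_1^2)\le B_\lambda(z_n,z_n)=\langle Az_n,z_n\rangle-K_{\varphi(\lambda)}(z_n,z_n)\to0 .
$$

Finally take $y_n=(v_n,0,\omega_n,0)$, where $v_n$ and $\omega_n$ attain the maximum in (4.2) for $r_n$ and $s_n$, respectively. By (4.5),

$$
\beta(\|r_n\|_0+\|s_n\|_0)\le b(v_n,r_n)+b(\omega_n,s_n)\le\langle Az_n,y_n\rangle+C(\|w_n\|_1+\|\eta_n\|_1)\to0 .
$$

Thus $z_n\to0$ in $X$, which contradicts $\|z_n\|=1$. ∎

### 4.3. Estimates for the error

We can now prove the main theorem, [6, Theorem 4.3]. The neighborhood of the origin in that statement is the ball of radius $\rho$.

**Theorem 4.2.** *Assume (4.1)–(4.2), and let $\varphi=(u,p,\xi,\sigma)$ be a branch of nonsingular solutions of (3.1)–(3.2) on a compact interval $\Lambda\subset(0,\infty)$. There are $\rho,h_0,C_0>0$ with the following properties. For $h\le h_0$ and $\lambda\in\Lambda$, the discrete system has exactly one solution $\varphi^h(\lambda)=(u^h,p^h,\xi^h,\sigma^h)$ within distance $\rho$ of $\varphi(\lambda)$. These solutions form a nonsingular branch, and*

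$$
\|\varphi(\lambda)-\varphi^h(\lambda)\|\le C_0\inf_{y\in X^h}\|\varphi(\lambda)-y\| . \tag{4.7}
$$

*The error tends to zero as $h\to0$, uniformly in $\lambda$. If moreover $\varphi(\lambda)\in X_m$, $1\le m\le k$, then*

$$
\|u-u^h\|_1+\|p-p^h\|_0+\|\xi-\xi^h\|_1+\|\sigma-\sigma^h\|_0\le Ch^m\|\varphi(\lambda)\|_{X_m}, \tag{4.8}
$$

*with $C$ independent of $h$ and $\lambda$.*

*Proof.* Take $\rho,h_1,C_1$ from Lemma 4.1. Since $F$ is a polynomial, $F(\lambda,\cdot)$ has a Lipschitz constant $L$, independent of $\lambda\in\Lambda$, on the ball of radius $\rho$ about $\varphi(\lambda)$. Put

$$
C_0=1+2C_1L,\qquad \delta=\delta(h,\lambda)=\|\varphi(\lambda)-\Pi^h\varphi(\lambda)\| .
$$

The set $\varphi(\Lambda)$ is compact, so $\delta\to0$ uniformly in $\lambda$. Choose $h_0\le h_1$ so that $C_0\delta<\rho$ for all $h\le h_0$ and $\lambda\in\Lambda$.

Fix such $h$ and $\lambda$, and omit $\lambda$ from the notation. The set $D^h$ is compact and contains $\Pi^h\varphi$. Let $x$ minimize $\|F^h\|$ over $D^h$. Then

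$$
\|F^h(x)\|\le\|F^h(\Pi^h\varphi)\|\le\|F(\Pi^h\varphi)-F(\varphi)\|\le L\delta ,
$$

and (4.6) gives

$$
\|x-\varphi\|\le\|x-\Pi^h\varphi\|+\delta\le 2C_1L\delta+\delta=C_0\delta<\rho . \tag{4.9}
$$

Thus $x$ is an interior point of $D^h$ relative to $X^h$.

Let $A^h:X^h\to X^h$ be the derivative of $F^h$ at $x$. Applying (4.6) to $x+\theta z$ and $x$, and letting $\theta\to0$, we get $\|z\|\le C_1\|A^hz\|$ for $z\in X^h$. So $A^h$ is injective, and hence onto. Since $x$ is an interior minimizer of $\|F^h\|^2$,

$$
\langle F^h(x),A^hz\rangle=0\qquad\forall z\in X^h .
$$

Therefore $F^h(x)=0$. By (4.6), $x$ is the only zero in $D^h$; call it $\varphi^h(\lambda)$. It is nonsingular, and (4.9) gives (4.7) and the uniform convergence. Then (4.1) gives (4.8).

It remains to check continuity. If $\lambda_n\to\lambda$, the sequence $\varphi^h(\lambda_n)$ is bounded in the finite-dimensional space $X^h$. Each of its limit points is a zero of $F^h(\lambda,\cdot)$ in $D^h(\lambda)$, and so equals $\varphi^h(\lambda)$. ∎

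*Remark.* The proof uses only the injectivity of $F'(\lambda,\varphi(\lambda))$, and not its surjectivity.

We next obtain the $L^2$ estimate of [6, Theorem 4.4] by the Aubin–Nitsche argument. This avoids the second abstract theorem quoted in [6] and the extension of the linearized operator to $\mathbf L^2$. As in [6], we now assume that

$$
\Omega\text{ is of class }C^{1,1},\quad \alpha\text{ is smooth},\quad t\in\mathbf H^{1/2}(\Gamma),\quad u_0\in\mathbf L^6(\Omega). \tag{4.10}
$$

Like [6], we quote $H^2$ regularity for the linear Stokes problem. For a functional on $\mathbf H^1(\Omega)$ of the form $\ell(w)=(\zeta,w)+(\gamma,w)_\Gamma$, let $[\ell]=\|\zeta\|_0+\|\gamma\|_{1/2,\Gamma}$. Under (4.10), if $(v,q)\in Y$ satisfies $\operatorname{div}v=0$ and $a(v,w)+b(w,q)=\ell(w)$ for all $w\in\mathbf H^1(\Omega)$, then

$$
\|v\|_2+\|q\|_1\le C[\ell]. \tag{4.11}
$$

For $\alpha=0$, with a term $\mu(v,w)$ added and $\mu$ large, solvability with this bound is the $L^2$ case of the resolvent theorem in [12]. Weak solutions of that problem are unique by Korn's inequality and (1.6). Applying the theorem to the data $\zeta+\mu v$ and $\gamma-\alpha v$, and using $\|v\|_1\le C[\ell]$, gives (4.11).

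**Theorem 4.3.** *Assume (4.10) and the hypotheses of Theorem 4.2, and let $\varphi(\lambda)\in X_m$ for all $\lambda\in\Lambda$, where $1\le m\le k$. Then, for $h\le h_0$,*

$$
\|u-u^h\|_0+\|\xi-\xi^h\|_0\le Ch^{m+1}\|\varphi(\lambda)\|_{X_m}, \tag{4.12}
$$

*with $C$ independent of $h$ and $\lambda$.*

*Proof.* Place $v\in\mathbf H^1(\Omega)$ and $\tilde v\in\mathbf H^{7/4}(\Omega)$ in any two arguments of $c$, in either order. The resulting functional $\ell$ of the remaining argument satisfies

$$
[\ell]\le C\|v\|_1\|\tilde v\|_{7/4}. \tag{4.13}
$$

Indeed, $H^1\subset L^6$ and $H^{7/4}\subset L^\infty\cap W^{1,3}$, so the right side bounds the $L^2$ norms of $v_i\tilde v_j$, $v_i\nabla\tilde v_j$, and $\tilde v_j\nabla v_i$. This proves (4.13) when the free argument is the first or the third. When it is the second, $\ell(w)=\int_\Omega H:\nabla w$, where the entries of $H$ are the products $v_i\tilde v_j\in H^1(\Omega)$. Then $\ell(w)=-(\operatorname{div}H,w)+(H\mathbf n,w)_\Gamma$, and (4.13) follows because $\mathbf n$ is Lipschitz.

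Apply (4.11) and (4.13) to (3.1) and (3.2). Since $\varphi(\Lambda)$ is bounded in $X$, interpolation gives

$$
\|\varphi(\lambda)\|_{X_1}\le C(1+\|u\|_{7/4})\le C\big(1+\|\varphi(\lambda)\|_{X_1}^{3/4}\big).
$$

The left side is finite by hypothesis, so it is bounded on $\Lambda$. By (4.8), the error $e=\varphi(\lambda)-\varphi^h(\lambda)$ satisfies $\|e\|\le Ch$.

Let $A=F'(\lambda,\varphi(\lambda))$ and $E^2=\|u-u^h\|_0^2+\|\xi-\xi^h\|_0^2$. Define $y=(v,q,\omega,\psi)\in X$ by

$$
\langle Az,y\rangle=(u-u^h,w)+(\xi-\xi^h,\eta)\qquad\forall z=(w,r,\eta,s)\in X .
$$

Since $A^{-1}$ is continuous in $\lambda$, we have $\|y\|\le CE$. Moving $K_\varphi(z,y)$ to the right leaves Stokes problems for $(\nu v,-q)$ and $(\nu\omega,-\psi)$. In each $c$-term of (4.4), one argument is $u$ or $\xi$ and another is $v$ or $\omega$, so (4.13) applies. The other terms are controlled by

$$
\|v\|_0+\|v\|_{1/2,\Gamma}+\|(u-u_0)^2\omega\|_0\le C\|y\| .
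$$

Hence (4.11) gives $\|y\|_{X_1}\le CE$.

By Taylor's formula, $F(\lambda,\varphi^h)=-Ae+R$ with $\|R\|\le C\|e\|^2$. The left side is orthogonal to $X^h$. Therefore

$$
E^2=\langle Ae,y\rangle=\langle Ae,y-\Pi^hy\rangle+\langle R,\Pi^hy\rangle\le C(h+\|e\|)\|e\|E\le Ch\|e\|E,
$$

and (4.12) follows from (4.8). ∎

The estimates for the controls, [6, Corollary 4.5], are now immediate.

**Corollary 4.4.** *Let $g_d=-\xi$, $g_b=-\xi|_\Gamma$, $g_d^h=-\xi^h$, and $g_b^h=-\xi^h|_\Gamma$. Under the hypotheses of (4.8),*

$$
\|g_d-g_d^h\|_1+\|g_b-g_b^h\|_{1/2,\Gamma}\le Ch^m\|\varphi(\lambda)\|_{X_m}.
$$

*Under those of Theorem 4.3,*

$$
\|g_d-g_d^h\|_0+h^{1/2}\|g_b-g_b^h\|_{0,\Gamma}\le Ch^{m+1}\|\varphi(\lambda)\|_{X_m}.
$$

*Proof.* Combine (4.8) and (4.12) with the trace inequalities $\|v\|_{1/2,\Gamma}\le C\|v\|_1$ and $\|v\|_{0,\Gamma}^2\le C\|v\|_0\|v\|_1$. ∎

## 5. Viscous drag and controls with restricted support

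About the terms of (4.3) other than $B_\lambda$, Lemma 4.1 and Theorem 4.2 use only that they are continuous polynomials whose derivative satisfies (4.5). We record two consequences.

### 5.1. The drag functional

In the optimality system for the viscous drag given in [6, §5.1], the last term of (4.3) is replaced by

$$
c(u,u,\omega)+(\xi,\omega)+(\xi-t,\omega)_\Gamma .
$$

The last term of (4.4) then becomes $c(w,u,\omega)+c(u,w,\omega)+(\eta,\omega)+(\eta,\omega)_\Gamma$. All these terms are of types already treated. Thus Theorems 4.2 and 4.3 and Corollary 4.4 hold for nonsingular branches of this system, with the same hypotheses and proofs.

### 5.2. Controls on part of the domain or boundary

Let $\chi_d$ and $\chi_b$ be the indicator functions of measurable subsets of $\Omega$ and $\Gamma$. Replace $(\xi,v)$ and $(\xi,v)_\Gamma$ in (4.3) by $(\chi_d\xi,v)$ and $(\chi_b\xi,v)_\Gamma$. The bounds (4.5) are unaffected, so Theorem 4.2 holds for nonsingular branches of the resulting system. The rate (4.8) still requires $\varphi(\lambda)\in X_m$, which the jumps of $\chi_d$ and $\chi_b$ may prevent. The estimate (4.7) requires no regularity.
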